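# On the Pseudo-Gradient Complexity of Variance Reduced Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced temporal difference learning (VRTD) converges linearly to a neighborhood of the TD fixed point. Xu et al. (2020) measured its cost by the number of pseudo-gradient computations. Their epochs have length of order $\lambda_A^{-2}$, where $\lambda_A$ is the strong monotonicity constant, and later work reduced this to $\lambda_A^{-1}$. We show that the latter order cannot be improved, even if samples are free and the noise is negligible. We construct on-policy problems with $d$ features on which $4d$ samples determine the fixed point to accuracy $\epsilon$. Yet every randomized algorithm that accesses the next states of i.i.d. samples through pseudo-gradients needs $\frac{1-o(1)}{2\lambda_A}\log\frac1\epsilon$ computations. The algorithm may use unlimited memory, arithmetic and replay, and we make no linear span assumption. Vanilla TD is within a factor of two of this bound, and the bound is exact for a batch of orthogonal states. On a Markovian trajectory of the same problems, $16d$ computations suffice. Hence i.i.d. samples can be polynomially more expensive than Markovian samples.

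## 1 Introduction

Policy evaluation asks for the discounted reward that a fixed policy collects. With a large state space, the standard method is temporal difference (TD) learning (Sutton, 1988) with linear function approximation. Each TD step moves along a *pseudo-gradient* computed from one transition. The randomness of this step limits the accuracy of TD under a constant stepsize (Bhandari et al., 2018).

Variance reduction has been applied in two settings. Batch methods solve the empirical problem on a stored dataset (Du et al., 2017). The online algorithm VRTD (Korda and La, 2015) recenters each step by a batch average, as in SVRG (Johnson and Zhang, 2013). Xu et al. (2020) reanalyzed VRTD and compared algorithms by their total number of pseudo-gradient computations. In their bounds, the linearly convergent phase costs $O(\lambda_A^{-2}\log\frac1\epsilon)$, and Markovian sampling costs more in total than i.i.d. sampling. Mustafin et al. (2024) shortened the epochs to $O(\lambda_A^{-1})$.

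One can force a cost of order $\lambda_A^{-1}$ by making informative transitions rare. Such an example measures a shortage of data, and says nothing about computation once enough data are at hand. For least squares this is essentially the only obstacle, because a few gradients reveal a whole sample. A TD pseudo-gradient is different: it reveals the current feature vector, but only one linear functional of the next one. This leads to three questions.

- If the available i.i.d. samples already determine the fixed point, can some combination of variance reduction, acceleration and replay find it with $o(\lambda_A^{-1}\log\frac1\epsilon)$ pseudo-gradients?
- What is the best possible constant in the linear rate?
- Are Markovian samples always at least as expensive as i.i.d. samples in this cost measure?

### 1.1 Our Contributions

We answer these questions, the second up to a factor of two for i.i.d. samples, with one family of problems. Table 1 summarizes the results.

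For i.i.d. sampling, we prove a lower bound for every algorithm in the pseudo-gradient model. It holds even if the algorithm sees the current states of $\exp(d^{c_0})$ samples for free, for a small constant $c_0>0$, and may revisit any sample any number of times. For a batch of $d$ orthogonal states, the same bound holds and is attained by block-cyclic TD. For Markovian sampling, the cost drops by a factor of order $(1-\gamma)^{-1}\log\frac1\epsilon$, which can be a power of $d$.

At the technical level, an on-policy instance must hide its transition map although the algorithm sees the stationary distribution. We therefore hide a random rotation. Its posterior is neither Gaussian nor a product measure, and we analyze it by integration by parts on the rotation group. The main step shows that the dependence among its entries does not help the algorithm.

**Table 1.** Pseudo-gradient computations needed on the family of Section 3, to leading order. Here $\lambda=2(1-\gamma)/d$, and $\lambda_A\ge(1-o(1))\lambda$.

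| Data | Lower bound, all algorithms | Upper bound |
|---|---|---|
| i.i.d. samples | $\frac1{2\lambda}\log\frac1\epsilon$ | $\frac1\lambda\log\frac1\epsilon$ (vanilla TD) |
| Orthogonal batch | $\frac1{2\lambda}\log\frac1\epsilon$ | $\frac1{2\lambda}\log\frac1\epsilon$ (block-cyclic TD, $d\to\infty$ first) |
| Markovian samples | | $16d$ |

### 1.2 Related Work

**Lower bounds for policy evaluation.** The closest result is due to Li et al. (2023). They prove that $\Omega((1-\gamma)^{-1}\log\frac1\epsilon)$ evaluations of the mean TD operator are needed by methods whose iterates stay in the span of past evaluations. Our bound counts single-sample evaluations, is larger by a factor of $d$, and has no span assumption. Statistical lower bounds appear in that paper and in Khamaru et al. (2021), Mou et al. (2021) and Mustafin et al. (2024). They govern the terms of order $1/\epsilon$, which we do not study.

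**Lower bounds for finite sums and linear systems.** The finite-sum bounds of Agarwal and Bottou (2015) and Woodworth and Srebro (2016) use components that are not TD pseudo-gradients. Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) bound the number of matrix-vector products needed to solve a linear system. The last two also use hidden Haar matrices. A matrix-vector product returns $d$ numbers and a pseudo-gradient only one new number, so these results do not give the factor $d$. Kacham and Woodruff (2023) bound the rounds of adaptive linear measurements needed for low-rank recovery. Celentano et al. (2020) find the optimal error of first order methods on Gaussian data, a result in the spirit of our Theorem 2.

**Proof techniques.** Our argument is of the van Trees type (Gill and Levit, 1995). Integration by parts on the orthogonal group is standard in Stein's method (Chatterjee and Meckes, 2008). Adding weak side information to make a posterior concentrate is also a known device; see Montanari (2008).

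## 2 Problem Formulation and Preliminaries

### 2.1 TD Learning with Linear Function Approximation

A fixed policy induces a Markov chain on a compact set $\mathcal S$, with stationary distribution $\mu$, bounded reward $r(s)$ and discount factor $\gamma$. Values are approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. A sample $x=(s,s')$ defines the pseudo-gradient
$$g_x(\theta)=A_x\theta+b_x,\qquad A_x=\phi(s)(\gamma\phi(s')-\phi(s))^\top,\qquad b_x=r(s)\phi(s).$$
An i.i.d. sample has $s\sim\mu$, with $s'$ drawn from the transition kernel. Markovian samples are the consecutive pairs of one trajectory.

Let $A$ and $b$ be the stationary means of $A_x$ and $b_x$. Put $\theta^*=-A^{-1}b$ and, as in the proofs of Xu et al. (2020), $\lambda_A=|\lambda_{\max}(A+A^\top)|$. Our instances satisfy their three assumptions.

**Assumption 1.** $A$ is invertible.

**Assumption 2.** $\|\phi(s)\|\le1$ on $\mathcal S$.

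**Assumption 3.** For some $\kappa>0$ and $\rho<1$, the law of $s_t$ is within $\kappa\rho^t$ of $\mu$ in total variation, from every initial state.

Unmarked norms are Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.2 Pseudo-Gradient Algorithms

**Definition 1.** A *pseudo-gradient algorithm with budget $q$* is given $\gamma$, $\phi$, $r$ and the current states $s_1,\dots,s_n$ of samples $x_1,\dots,x_n$. In each of $q$ steps, it chooses an index $i$ and a point $\theta\in\mathbb R^d$ and receives $g_{x_i}(\theta)$. It then outputs $\hat\theta$. All choices may be arbitrary measurable functions of the past and of private randomness.

The output is *$\epsilon$-accurate* if $\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon$.

The model includes TD and both versions of VRTD in Xu et al. (2020). It also includes momentum, adaptive stepsizes, prioritized replay, preconditioning by the feature covariance, and fitted value iteration. It excludes methods that read the vector $\phi(s')$ at unit cost, such as least-squares TD (LSTD), gradient TD and the primal-dual method of Du et al. (2017).

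## 3 The Hard Instance

Fix $d\ge3$, $\gamma\in[\frac12,1)$ and a noise level $\eta\in(0,1)$. Put
$$\sigma^2=1-d^{-1/4},\qquad \nu=\mathcal N(0,\sigma^2I/d),\qquad \beta=(1+\eta^2)^{-1/2}.$$
The state space $\mathcal S$ is the unit ball of $\mathbb R^d$, and $\phi(s)=s$. For a rotation $U\in SO(d)$, a transition from $s$ is generated as follows.

1. Draw $w\sim\nu$ and propose $\tilde s=\beta(s+\eta w)$.
2. If $\tilde s\notin\mathcal S$, reject the proposal and set $\tilde s=s$.
3. Move to $s'=U^\top\tilde s$.

The proposal is reversible with respect to $\nu$. Hence $\mu=\nu(\cdot\mid\mathcal S)$ is stationary, **whatever $U$ is**. The kernel has a component whose density is bounded below on $\mathcal S\times\mathcal S$, so Assumption 3 follows from Doeblin's condition.

For $s\sim\mu$, define $\omega=\mathbb E\|s\|^2/d$ and $\bar\gamma=\gamma\,\mathbb E\langle s,\tilde s\rangle/\mathbb E\|s\|^2$. Cauchy–Schwarz gives $|\bar\gamma|\le\gamma$. The chi-square tail bound gives $\nu(\mathcal S^c)\le e^{-\sqrt d/8}$, and therefore
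$$d\omega=\sigma^2+O(e^{-c\sqrt d}),\qquad \bar\gamma=\gamma\beta+O(e^{-c\sqrt d}).\tag{1}$$

The reward is $r(s)=\langle r_0,s\rangle$, where $r_0$ has a fixed direction and $\|r_0\|^2=1-\bar\gamma^2$. By rotation invariance, $A=-\omega(I-\bar\gamma U)$ and $b=\omega r_0$. With $H=(I-\bar\gamma U)^{-1}$, we obtain
$$\theta^*=Hr_0=r_0+\bar\gamma U\theta^*,\qquad \|\theta^*\|\le R_\theta:=\sqrt{2/(1-\gamma)},\qquad \lambda_A\ge2\omega(1-\gamma).\tag{2}$$

We draw $U$ from Haar measure. The algorithm knows everything about the instance except $U$. Expectations include the draw of $U$, so our lower bounds also hold in the worst case. Lemma 2 shows that $\mathbb E\|\theta^*\|^2$ is close to one.

Besides i.i.d. samples, we consider an *orthogonal batch*. It consists of $n=d$ transitions from the states $s_i=\sigma o_i$, where $o_1,\dots,o_d$ is a uniformly random orthonormal basis independent of $U$.

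## 4 Main Results

### 4.1 Lower Bound with i.i.d. Samples

We first explain the bound informally. Let $e_t$ be the error of the best estimate after $t$ computations. By (2), knowing $\theta^*$ along a direction $s$ requires knowing $s^\top U\theta^*$. A computation at state $s$ and time $t$ reveals $s^\top U\theta$ for a vector $\theta$ known at that time, so it leaves $s^\top Ue_t$ unknown.

The last $ud$ computations involve at most $ud$ directions. At best, then, the ages of the information about the $d$ directions are spread uniformly between $0$ and $d$. This suggests that the error after $Td$ computations is at least $\mathcal E_{\bar\gamma}(T)$, where
$$\mathcal E_\gamma(T)=1\quad(T<0),\qquad \mathcal E_\gamma(T)=\gamma^2\int_0^1\mathcal E_\gamma(T-u)\,du\quad(T\ge0).\tag{3}$$

The solution is $\mathcal E_\gamma(T)=\mathbb E\gamma^{2\tau(T)}$, where $\tau(T)$ is the number of independent uniform $[0,1]$ variables needed for their sum to exceed $T$. It is nonincreasing, and by (3) it is 1-Lipschitz on $[0,\infty)$. Wald's identity gives $\mathbb E\tau(T)\le2(T+1)$ for $T\ge0$, so Jensen's inequality gives $\mathcal E_\gamma(T)\ge\gamma^{4(T+1)}$.

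**Theorem 1.** *Let the data be either $n\ge d$ i.i.d. samples or an orthogonal batch. Put*
$$L=\max\Big\{\frac1{1-\gamma},\ \frac1\eta,\ \frac qd+1,\ \log n\Big\}.$$
*Every pseudo-gradient algorithm with budget $q$ satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ \ge\ \mathcal E_{\bar\gamma}(q/d)-L^Cd^{-c}\ \ge\ \bar\gamma^{4(q/d+1)}-L^Cd^{-c}.$$

The remainder depends only polynomially on the horizon and on the number of passes $q/d$. Both may therefore grow as powers of $d$.

**Corollary 1.** *There is an absolute constant $c_0>0$ with the following property. Let $d\to\infty$, $\gamma\to1$ and $\epsilon\to0$, with $1-\gamma\ge d^{-c_0}$, $\epsilon\ge d^{-c_0}$ and $n\le\exp(d^{c_0})$. Set $\eta=\epsilon(1-\gamma)$ and $\lambda=2(1-\gamma)/d$. Every $\epsilon$-accurate pseudo-gradient algorithm on i.i.d. samples, or on an orthogonal batch, has budget*
$$q\ \ge\ \frac{1-o(1)}{2\lambda}\log\frac1\epsilon\ \ge\ \frac{1-o(1)}{2\lambda_A}\log\frac1\epsilon .$$

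*Proof.* Extra samples only help, so assume $n\ge d$. We may also assume $q\le\lambda^{-1}\log\frac1\epsilon$. Then $L\le d^{3c_0}$, and $L^Cd^{-c}\le\epsilon$ if $c_0$ is small. Theorem 1 gives $\bar\gamma^{4(q/d+1)}\le2\epsilon$. By (1), $\log(1/\bar\gamma)=(1+o(1))(1-\gamma)$, which yields the first inequality. The second follows from (1) and (2). ∎

For comparison, vanilla TD with stepsize one is $\epsilon$-accurate on these instances after $(1+o(1))\lambda^{-1}\log\frac1\epsilon$ computations (Appendix E). Thus no pseudo-gradient algorithm is more than twice as fast as TD here. In particular, the order of the linear rate of Mustafin et al. (2024) is optimal for computational reasons alone.

### 4.2 Exact Complexity with an Orthogonal Batch

Split an orthogonal batch into $J$ blocks whose sizes differ by at most one. *Block-cyclic TD* starts from $r_0$ and visits the blocks cyclically. At each block it updates
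$$\theta\leftarrow\theta+\sigma^{-2}\sum_{i\in\text{block}}g_{x_i}(\theta).$$
Its output is projected onto the ball of radius $R_\theta$. This is a block Gauss–Seidel iteration, and it realizes the uniform distribution of ages described above.

**Theorem 2.** *Fix $\gamma$, $T>0$ and $\delta>0$. There are $J$ and $\eta_0>0$ such that, for each fixed $\eta\le\eta_0$ and all large $d$, block-cyclic TD with at most $Td$ computations satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\mathcal E_\gamma(T)+\delta .$$

By Theorems 1 and 2, the optimal error with budget $Td$ tends to $\mathcal E_\gamma(T)$ as $d\to\infty$ and then $\eta\to0$. The law of large numbers gives $\mathcal E_\gamma(x/(1-\gamma))\to e^{-4x}$ as $\gamma\to1$. So the constant $\frac12$ in Corollary 1 is exact for orthogonal batches.

This also limits the analogy with SVRG. Accelerated methods minimize a $\lambda$-strongly convex average of $n$ convex 1-smooth functions with $O((n+\sqrt{n/\lambda})\log\frac1\epsilon)$ gradients (Allen-Zhu, 2017). In the setting of Corollary 1, the empirical TD problem of the batch has, with high probability, modulus at least $(1-o(1))\lambda$ and essentially the same fixed point $\theta^*$ (Lemma 7). Its cost exceeds the accelerated bound by a factor of order $(1-\gamma)^{-1/2}$.

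### 4.3 Complexity with Markovian Samples

The lower bound is not caused by a lack of information in the samples. It also disappears on a trajectory, where the next state of one sample is the current state of the following sample.

**Theorem 3.** *Suppose $16\eta\le1-\gamma$, and put $L=\max\{1/\eta,\log d\}$. The LSTD estimate from $4d$ fully observed i.i.d. samples, projected onto the ball of radius $R_\theta$, satisfies*
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{256\,\eta^2}{(1-\gamma)^2}+L^Cd^{-c}.$$
*The same bound is attained with $16d$ pseudo-gradient computations on a stationary trajectory of length $O(\eta^{-2}d\log d)$, by an algorithm that is shown no states.*

In the setting of Corollary 1, with $c_0$ small, this error is $o(\epsilon)$. Taking $1-\gamma=d^{-c_0}$, the same problem costs $16d$ computations with Markovian samples and $\Omega(d^{1+c_0}\log\frac1\epsilon)$ with i.i.d. samples. This comparison concerns pseudo-gradient computations. It does not charge for the linear algebra in LSTD.

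## 5 Conclusion

We showed that $\lambda_A^{-1}\log\frac1\epsilon$ is a computational limit for pseudo-gradient methods with i.i.d. samples, even when far fewer samples determine the answer. The constant is exact for orthogonal batches, and the limit does not apply to trajectories. Two questions remain open: the exact constant for i.i.d. samples, which lies between $\frac12$ and $1$ on our instances, and the largest admissible exponent $c_0$.

# Supplementary Materials

## A Useful Lemmas

### A.1 Conventions and Cited Facts

We may assume $d\ge L^{C_0}$ for a large absolute constant $C_0$, since Theorem 1 is otherwise trivial.

A random scalar, vector or matrix $Y$ is *tame* if $\mathbb E\|Y\|^k\le L^{C_k}$ for every $k\ge1$. It is *negligible* if it is tame and $\mathbb E\|Y\|\le L^Cd^{-c}$. We write $Y\approx Y'$ when $Y-Y'$ is negligible. All constants are uniform over algorithms and time indices. By Cauchy–Schwarz, a negligible quantity times a tame one is negligible. Fixed positive powers of a nonnegative negligible quantity are negligible.

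We use three published facts.

- **(F1)** Let $G$ be an $m\times d$ standard Gaussian matrix. Each of the bounds $\|G\|\le\sqrt m+\sqrt d+u$ and, for $m\ge d$, $\sigma_{\min}(G)\ge\sqrt m-\sqrt d-u$ fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $f$ is $\Lambda$-Lipschitz on $SO(d)$ in Frobenius norm, then $\mathbb P(|f(U)-\mathbb Ef(U)|>u)\le2e^{-cdu^2/\Lambda^2}$ (Meckes, 2019, Chapter 5).
- **(F3)** Under Haar measure on $O(d)$, $\mathbb E\operatorname{tr}U^k\in\{0,1\}$ for $1\le k\le d/2$ (Diaconis and Evans, 2001).

A monomial of degree less than $d$ omits some row, whose sign can be flipped. Such monomials therefore have the same mean on $SO(d)$ and $O(d)$, and (F3) holds on $SO(d)$.

### A.2 Reduction to Noisy Linear Measurements

We may take the algorithm to be deterministic, with output in the ball of radius $R_\theta$. Changing the experiment on an event of probability $e^{-c\sqrt d}$ then changes its error negligibly. We make three simplifications.

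**No rejections.** In both data models, Gaussian tail bounds show that some proposal is rejected with probability at most $ne^{-c\sqrt d}$. We therefore take $s_i'=\beta U^\top(s_i+\eta w_i)$ for all $i$. A computation at $(i,\theta)$ is then determined by the number
$$s_i^\top U\theta+\eta\sigma d^{-1/2}\langle\zeta_i,\theta\rangle,\qquad \zeta_i=\sqrt d\,U^\top w_i/\sigma .$$
The $\zeta_i$ are independent standard Gaussian vectors, independent of $U$ and of the states.

**Spread states.** We may assume
$$\sum_{i\in I}s_is_i^\top\preceq16L^2I_d\qquad\text{whenever }|I|\le Ld.\tag{4}$$
This is clear for an orthogonal batch. For states drawn from $\nu$, apply (F1) with $u=2L\sqrt d$ and take a union bound over at most $n^{Ld}\le e^{L^2d}$ sets. Replacing $\nu$ by $\mu$ costs probability at most $n\nu(\mathcal S^c)$. After conditioning on (4), the list of states is still rotation invariant and independent of $U$.

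**Orthonormal queries.** By linearity, the points queried at any one sample may be taken orthonormal. Redundant queries are replaced by arbitrary admissible ones, and we pad the run to $\lfloor Ld\rfloor$ queries.

The $k$-th query $(i_k,\theta_k)$ now returns
$$y_k=s_{i_k}^\top U\theta_k+\eta\sigma d^{-1/2}z_k .$$
Conditionally on $U$, the states and the past, $z_k$ is standard normal. Indeed, the $z_k$ are adaptively chosen orthonormal functionals of $(\zeta_1,\dots,\zeta_n)$.

### A.3 Side Information and Notation

Put $N=\lceil\sqrt d\rceil$ and $K=\lceil L\sqrt d\rceil$. Let $W_t$ be the span of the states queried more than $N$ times by time $t$. There are at most $K$ such states. Let $\Pi_t$ be the orthogonal projection onto $W_t^\perp$.

For the analysis only, introduce observations $y_k'=\langle\theta_k,\theta^*\rangle+z_k'$ with fresh standard normal $z_k'$. Let $\mathcal F_t$ be generated by the states, by $(y_k,y_k')_{k\le t}$, and by $(I-\Pi_t)U$. This is a filtration. Set
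$$\bar\theta_t=\mathbb E[\theta^*\mid\mathcal F_t],\qquad e_t=\theta^*-\bar\theta_t,$$
with $\bar\theta_t=0$ for $t<0$.

Let $\varphi_k=s_{i_k}$ if query $k$ is among the first $N$ queries at its sample, and let $\varphi_k=0$ otherwise. By (4),
$$\sum_k\varphi_k\varphi_k^\top\preceq16L^2N\,I.\tag{5}$$
Define the noise matrix and the query covariance by
$$X_t=\frac1{\sqrt d}\sum_{k\le t}z_k\varphi_k(U\theta_k)^\top,\qquad Q_t=\frac1d\sum_{k\le t}\|\varphi_k\|^2\theta_k\theta_k^\top .$$
Martingale statements below refer to the filtration generated by $U$, the states and the noises.

Finally, let $\mathcal Y$ be the set of unit vectors that lie in the span of at most $K$ states. Taking $\frac12$-nets of these spheres gives a symmetric set $\mathcal Y_0\subset\mathcal Y$, depending only on the states, with $\log|\mathcal Y_0|\le L^C\sqrt d$. It satisfies $\sup_{\mathcal Y}\|By\|\le2\max_{\mathcal Y_0}\|By\|$ for every linear map $B$.

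### A.4 Concentration Lemmas

The first lemma is the method of mixtures, as used by Abbasi-Yadkori et al. (2011).

**Lemma 1.** *Let $Z=\sum_kz_kv_k$ with predictable vectors $v_k$. Suppose $\Sigma=\sum_kv_kv_k^\top$ satisfies $\Sigma\preceq\alpha I$ and $\operatorname{tr}\Sigma\le V$ for constants $\alpha,V$. Then $\mathbb E\exp(\|Z\|^2/(4\alpha))\le\exp(V/(2\alpha))$.*

*Proof.* For fixed $h$, $\mathbb E\exp(\langle h,Z\rangle-\frac12h^\top\Sigma h)=1$. Averaging over $h\sim\mathcal N(0,I/\alpha)$ gives
$$\mathbb E\Big[\det(I+\Sigma/\alpha)^{-1/2}\exp\big(\tfrac12Z^\top(\alpha I+\Sigma)^{-1}Z\big)\Big]=1 .$$
Now use $\det(I+\Sigma/\alpha)\le e^{V/\alpha}$ and $\alpha I+\Sigma\preceq2\alpha I$. ∎

**Lemma 2.** *We have $|\mathbb E\|\theta^*\|^2-1|\le4L/d$. If the orthogonal projection $P$ is a function of the states and of $i_1,\dots,i_t$, then*
$$d^{-1}\operatorname{tr}(PUH)\approx0,\qquad d^{-1}\operatorname{tr}(PH)\approx d^{-1}\operatorname{tr}P .$$

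*Proof.* By conjugation invariance, $\mathbb E[UH]=h_0I$. Expanding $UH=\sum_{k\ge1}\bar\gamma^{k-1}U^k$ and using (F3) gives $|h_0|\le L/d+L\gamma^{d/2-1}\le2L/d$. Since $\|\theta^*-r_0\|^2=\bar\gamma^2\|\theta^*\|^2$,
$$(1-\bar\gamma^2)\|\theta^*\|^2=\|r_0\|^2+2\bar\gamma\,r_0^\top UHr_0 .$$
This proves the first claim.

For fixed $P$, the function $\operatorname{tr}(PUH)$ is $L^2\sqrt d$-Lipschitz. Given the states, there are at most $e^{L^2d}$ choices of $P$. By (F2), the expected maximum of $|\operatorname{tr}(PUH)|$ over them is at most $CL^3\sqrt d$. The last claim follows from $H=I+\bar\gamma UH$. ∎

**Lemma 3.** *The norm $\|X_t\|_F$ is tame, and the following hold.*

- *(a) $X_t^\top U\theta^*\approx0$.*
- *(b) $\sup_{y\in\mathcal Y}\|X_t^\top y\|\approx0$ and $\sup_{y\in\mathcal Y}|\langle y,U\theta^*\rangle|\approx0$.*
- *(c) $X_t^\top X_t\approx UQ_tU^\top$.*
- *(d) $|\mathbb E\operatorname{tr}(X_t^4)|\le L^Cd^{-1/8}$.*
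- *(e) $X_tUe_t\approx0$.*

*Proof.* Tameness follows from Lemma 1 with $\alpha=V=L$. Also $\mathbb E\|X_t\|_F^2\le L$.

(a) By orthogonality of martingale increments and (5), the second moment is at most $16L^2NR_\theta^2/d$.

(b) Condition on the states and fix $y\in\mathcal Y_0$. Then $\sqrt d\,U^\top X_t^\top y=\sum_kz_k\langle\varphi_k,y\rangle\theta_k$. The queries at each sample are orthonormal, so (4) and (5) allow $\alpha=16L^2$ and $V=\alpha N$ in Lemma 1. Hence
$$\mathbb E\max_{y\in\mathcal Y_0}\|X_t^\top y\|^2\le(4\alpha\log|\mathcal Y_0|+2\alpha N)/d\le L^Cd^{-1/2}.$$
For the second claim, the states are rotation invariant and independent of $U$. We may therefore replace the direction of $U\theta^*$ by an independent uniform direction. Its largest inner product with $\mathcal Y_0$ has mean at most $C\sqrt{\log|\mathcal Y_0|/d}$.

Before proving (c) and (d), we show that
$$\sum_k\mathbb E\big(\|X_{k-1}\varphi_k\|^2+\|X_{k-1}^\top\varphi_k\|^2\big)\le L^Cd^{3/4}.\tag{6}$$
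Split time into intervals of length $h=\lceil d^{3/4}\rceil$. For $k_0<k\le k_0+h$,
$$\|X_{k-1}\varphi_k\|^2\le2\|X_{k_0}\varphi_k\|^2+2\|X_{k-1}-X_{k_0}\|_F^2 .$$
By (5), the expected sum over one interval is at most $32L^3N+2h^2/d\le L^C\sqrt d$. There are at most $Ld^{1/4}+1$ intervals. The transposed term is treated identically, which proves (6).

(c) Put $v_k=U\theta_k$. The difference $X_t^\top X_t-UQ_tU^\top$ is a martingale with increments
$$\frac{z_k}{\sqrt d}\big(v_k\varphi_k^\top X_{k-1}+X_{k-1}^\top\varphi_kv_k^\top\big)+\frac{z_k^2-1}{d}\|\varphi_k\|^2v_kv_k^\top .$$
By (6), its expected squared Frobenius norm is at most $L^Cd^{-1/4}$.

(d) The conditional mean of $\operatorname{tr}(X_k^4)-\operatorname{tr}(X_{k-1}^4)$ equals
$$\frac4d\langle v_k,\varphi_k\rangle\,v_k^\top X_{k-1}^2\varphi_k+\frac2d(v_k^\top X_{k-1}\varphi_k)^2+\frac3{d^2}\langle v_k,\varphi_k\rangle^4 .$$
Its absolute value is at most $\frac6d\|X_{k-1}\|\,\|X_{k-1}\varphi_k\|+3d^{-2}$. Sum over $k$ and apply Cauchy–Schwarz and (6).

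(e) Let $\check\theta$ minimize $\sum_{k\le t}(y_k'-\langle\theta_k,\theta\rangle)^2$ over $\|\theta\|\le R_\theta$. Comparing its objective value with that of $\theta^*$ gives
$$\sum_{k\le t}\langle\theta_k,\check\theta-\theta^*\rangle^2\le4R_\theta\Big\|\sum_{k\le t}z_k'\theta_k\Big\| .$$
The posterior mean is at least as good in mean square, so $\mathbb E[e_t^\top Q_te_t]\le4R_\theta\sqrt t/d$. Now apply (c). ∎

### A.5 Posterior Lemmas

Fix $t$, and write $X=X_t$, $\Pi=\Pi_t$ and $d'=\operatorname{rank}\Pi$.

Given $\mathcal F_t$, the matrix $U$ ranges over the rotations with the observed value of $(I-\Pi)U$. This set is a coset of $SO(W_t^\perp)$. With respect to its uniform measure, the posterior has density proportional to
$$\ell(U)=\exp\Big(-\frac12\sum_{k\le t}\big(z_k(U)^2+z_k'(U)^2\big)\Big),$$
where the noises are viewed as functions of $U$ with the observations fixed.

For an antisymmetric matrix $S=\Pi S\Pi$, let $\partial_S$ denote the derivative at $U$ in the direction $SU$. Then
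$$\partial_S\theta^*=\bar\gamma HSU\theta^*.\tag{7}$$
Every query after the $N$-th at a sample has its state in $W_t$, which $S$ annihilates. Hence
$$\partial_S\log\ell=d\,\langle\Gamma,S\rangle,\qquad \Gamma=\frac X{\eta\sigma}+\Xi,\qquad \Xi=\frac{\bar\gamma}dH^\top\Big(\sum_{k\le t}z_k'\theta_k\Big)(U\theta^*)^\top .\tag{8}$$
By Lemma 1, $\sqrt d\,\|\Xi\|_F$ is tame. Write $x\wedge y=xy^\top-yx^\top$.

**Lemma 4.** *Let $P\preceq\Pi$ be an $\mathcal F_t$-measurable orthogonal projection. Let $(w_i)$ and $(f_l)$ be orthonormal bases of the ranges of $P$ and $\Pi$. Let $a,F$ be vector functions of $U$ and of the data in $\mathcal F_t$, smooth in $U$ and bounded together with their first derivatives. Put $u=\Pi Ua$. Then*
$$(d'-1)\,\mathbb E\langle F,PUa\rangle=\mathbb E\big[D_1+D_2+d\,F^\top P(\Gamma-\Gamma^\top)u\big],\tag{9}$$
*where $D_1=\sum_i\langle w_i,\partial_{w_i\wedge u}F\rangle$ and $D_2=\sum_l\langle f_l,U\partial_{(PF)\wedge f_l}a\rangle$. Moreover,*
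$$\begin{aligned}\partial_SF=BSv\ \text{ for all }S\quad&\Longrightarrow\quad D_1=\operatorname{tr}(PB)\langle u,v\rangle-v^\top PBu,\\ \partial_Sa=BSv\ \text{ for all }S\quad&\Longrightarrow\quad D_2=v^\top\Pi UBPF-\operatorname{tr}(\Pi UB)\langle PF,v\rangle .\end{aligned}\tag{10}$$

*Proof.* The flow $U\mapsto e^{\tau S}U$ preserves the uniform measure on the coset. Therefore $\mathbb E[\partial_Sh+h\,\partial_S\log\ell\mid\mathcal F_t]=0$ for smooth $h$. Apply this with $S=w_i\wedge f_l$ and $h=\langle w_i,F\rangle\langle f_l,Ua\rangle$, and sum over $i$ and $l$.

Differentiating $F$ gives $D_1$, and differentiating $a$ gives $D_2$. Differentiating the explicit factor $U$ gives $-(d'-1)\langle F,Pu\rangle$, because
$$\sum_l\langle f_l,(w_i\wedge f_l)u\rangle=(1-d')\langle w_i,u\rangle .$$
The likelihood term is given by (8). This proves (9). The formulas (10) follow by substitution. ∎

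The term $\Gamma^\top$ in (9) comes from the constraint $U^\top U=I$. The next lemma shows that it is harmless. The idea is that $X$ is nearly symmetric on the relevant subspace, while $\operatorname{tr}(X^4)$ is small on average. Both can hold only if $X$ is small on that subspace.

**Lemma 5.** *If $x$ is $\mathcal F_t$-measurable and $\|x\|\le R_\theta$, then $\Pi X^\top Ux\approx0$.*

*Proof.* The projection $\tilde\Pi=U^\top\Pi U$ is $\mathcal F_t$-measurable, since $(I-\Pi)U$ is. Let $\mathcal V$ be spanned by $\tilde\Pi x$ and by the eigenvectors of $\tilde\Pi Q_t\tilde\Pi$ with eigenvalue at least $d^{-1/8}$. Then $\mathcal V$ is $\mathcal F_t$-measurable, and $\dim\mathcal V\le1+Ld^{1/8}$ because $\operatorname{tr}Q_t\le L$.

Let $\Omega\preceq\Pi$ be the projection onto $U\mathcal V$, and put $M=\Omega X\Omega$. Parts (b) and (c) of Lemma 3 give
$$(I-\Pi)X\approx0,\qquad X(\Pi-\Omega)\approx0.\tag{11}$$

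*$M$ is nearly symmetric.* Let $x_1,x_2\in\mathcal V$ be orthonormal and $\mathcal F_t$-measurable. Put $B=x_1\wedge x_2$ and $S=UBU^\top$. The flow $U\mapsto Ue^{\tau B}$ also preserves the uniform measure on the coset, and its direction at $U$ is $SU$. Consider
$$f(U)=\langle X,S\rangle=\frac1{\sqrt d}\sum_{k\le t}z_k(U)\,\varphi_k^\top UB\theta_k .$$
This is the entry $(Ux_1)^\top(M-M^\top)Ux_2$. Its derivative along the flow is
$$\dot f=\langle X,S^2\rangle-\frac1{\eta\sigma}\sum_{k\le t}(\varphi_k^\top UB\theta_k)^2 .$$
By (5), $|\dot f|\le2\|X\|+32L^2N/(\eta\sigma)$. Integration by parts and (8) give
$$\frac{\mathbb Ef^2}{\eta\sigma}=-\frac{\mathbb E\dot f}{d}-\mathbb E\big[f\langle\Xi,S\rangle\big]\le L^Cd^{-1/2}.$$
Sum over pairs from an orthonormal basis of $\mathcal V$, padded with zero vectors to a fixed length. This gives $\mathbb E\|M-M^\top\|_F^2\le L^Cd^{-1/4}$. Thus $M\approx M_0:=(M+M^\top)/2$.

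*$M$ is small.* For any square matrices,
$$|\operatorname{tr}(Y^4)-\operatorname{tr}(Y'^4)|\le4\|Y-Y'\|\max\{\|Y\|_F,\|Y'\|_F\}^3 .$$
Together with (11) and cyclicity of the trace, this gives
$$\operatorname{tr}(X^4)\approx\operatorname{tr}((\Pi X)^4)=\operatorname{tr}((X\Pi)^4)\approx\operatorname{tr}((X\Omega)^4)=\operatorname{tr}(M^4)\approx\operatorname{tr}(M_0^4)\ge\|M_0\|^4 .$$
Lemma 3(d) now shows that $M_0\approx0$, and hence $M\approx0$.

Finally, $\Pi Ux=\Omega Ux$, so
$$\Pi X^\top Ux=\big(\Pi X^\top(I-\Pi)+(\Pi-\Omega)X^\top\Omega+M^\top\big)Ux\approx0 .\qquad∎$$

The last lemma of this section handles samples that are replayed many times.

**Lemma 6.** *We have $\sup_{y\in\mathcal Y}|\langle y,Ue_t\rangle|\approx0$.*

*Proof.* By Lemma 3(b), it suffices to treat $U\bar\theta_t$ for $t\ge0$. The same lemma gives
$$(I-\Pi)U\bar\theta_t=\mathbb E[(I-\Pi)U\theta^*\mid\mathcal F_t]\approx0 .$$
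It remains to treat $u=\Pi U\bar\theta_t$. Give each $y\in\mathcal Y_0$ a probability proportional to $\exp(d^{3/4}\langle y,u\rangle)$, and let $F$ be the mean of this distribution. Its entropy is at most $\log|\mathcal Y_0|$, so
$$0\le\max_{y\in\mathcal Y_0}\langle y,u\rangle\le\langle F,u\rangle+d^{-3/4}\log|\mathcal Y_0| .$$

Apply (9) with $P=\Pi$ and $a=\bar\theta_t$. Then $D_2=0$. Also $\partial_SF=BSu$, where $B$ is $d^{3/4}$ times the covariance of the distribution. By (10), $D_1\le d^{3/4}R_\theta^2$.

Since $F$ lies in the convex hull of $\mathcal Y$, Lemma 3(b) gives $X^\top\Pi F=X^\top F-X^\top(I-\Pi)F\approx0$. Lemma 5 with $x=\tilde\Pi\bar\theta_t$ gives $\Pi X^\top u\approx0$. Dividing (9) by $d'-1$ yields $\mathbb E\langle F,u\rangle\le L^Cd^{-c}$, as required. ∎

## B Proof of Theorem 1: The Lower Bound

Let $J$ be an integer with $2\le J\le d^{1/4}+1$, and put $p=\lfloor d/J\rfloor$. Note that $p\ge K$. Define $E_m=\mathbb E\|e_{mp}\|^2$ and $m_*=\lceil q/p\rceil$. The output is $\mathcal F_{m_*p}$-measurable, so its error is at least $E_{m_*}$.

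Fix $0\le m\le m_*$, and put $t=mp\le Ld$.

**Step 1: Sorting directions by age**

We choose mutually orthogonal projections $P_0,\dots,P_{J-2}\preceq\Pi_t$ of rank $p$ such that
$$P_js_{i_k}=0\qquad\text{for every query }k\text{ with }t-jp<k\le t .$$
Choose them in decreasing order of $j$. The range of $P_j$ must then be orthogonal to a space of dimension at most $p+jp+(J-2-j)p\le d-p$, so a choice exists. Use a fixed rule that depends only on the states and on $i_1,\dots,i_t$, so that Lemma 2 applies.

**Step 2: Removing the likelihood term**

Fix $j$. Put $P=P_j$, $t'=t-jp$, $a=e_{t'}$ and $u=\Pi_tUa$. Unit vectors in $W_t$ belong to $\mathcal Y$, so Lemma 6 at time $t'$ gives $u\approx Ua$.

By Step 1, $PX_t=PX_{t'}$, where $X_{t'}=0$ for $t'\le0$. Hence Lemma 3(e) gives
$$PX_tu\approx PX_{t'}Ue_{t'}\approx0 .$$
Since $\bar\theta_{t'}$ is $\mathcal F_t$-measurable, Lemma 3(a) and Lemma 5 give
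$$PX_t^\top u\approx PX_t^\top U\theta^*-P\,\Pi_tX_t^\top U\bar\theta_{t'}\approx0 .$$
Therefore $P(\Gamma-\Gamma^\top)u\approx0$.

**Step 3: Computing two moments**

We apply (9) twice and divide by $d$, noting that $(d'-1)/d\approx1$. By (7), $\partial_Sa=\bar\gamma HSU\theta^*$. So (10) and Lemma 2 give $D_2/d\approx0$ in both applications.

First take $F=e_t$. Then $\partial_SF=\bar\gamma HSU\theta^*$, and
$$\frac{D_1}d\approx\bar\gamma\,\frac{\operatorname{tr}(PH)}d\,\langle u,U\theta^*\rangle\approx\frac{\bar\gamma}J\langle a,\theta^*\rangle .$$
Orthogonality of conditional expectation gives $\mathbb E\langle e_{t'},\theta^*\rangle=E_{m-j}$. This also holds for $t'<0$, where $e_{t'}=\theta^*$.

Next take $F=Ua$. Then $\partial_SF=SUa+\bar\gamma UHSU\theta^*$, so (10) and Lemma 2 give $D_1/d\approx\|a\|^2/J$.

We have shown that
$$\mathbb E\langle e_t,P_jUe_{t-jp}\rangle\approx\frac{\bar\gamma}JE_{m-j},\qquad \mathbb E\|P_jUe_{t-jp}\|^2\approx\frac1JE_{m-j}.\tag{12}$$

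**Step 4: Solving the recursion**

Since the $P_j$ are mutually orthogonal,
$$\|e_t\|^2\ge\sum_j\|P_je_t\|^2\ge\sum_j\Big(2\bar\gamma\langle e_t,P_jUe_{t-jp}\rangle-\bar\gamma^2\|P_jUe_{t-jp}\|^2\Big).$$
By (12), there is $\varepsilon_0=L^Cd^{-c_1}$, with absolute $c_1\in(0,\frac12]$, such that
$$E_m\ge\frac{\bar\gamma^2}J\sum_{j=0}^{J-2}E_{m-j}-J\varepsilon_0\qquad(0\le m\le m_*).$$
For $m<0$, Lemma 2 gives $E_m\ge1-\varepsilon_0$.

The function $\mathcal E=\mathcal E_{\bar\gamma}$ is monotone with values in $[0,1]$. Comparing (3) with a Riemann sum gives
$$\mathcal E(m/J)\le\frac{\bar\gamma^2}J\sum_{j=0}^{J-2}\mathcal E\big((m-j)/J\big)+\frac2J\qquad(m\ge0).$$
Let $\Delta=\sup_{m\le m_*}(\mathcal E(m/J)-E_m)_+$. Subtracting the two recursions gives $\Delta\le\bar\gamma^2\Delta+2/J+J\varepsilon_0$. Hence $\Delta\le L(2/J+J\varepsilon_0)$.

Take $J=\lceil d^{c_1/2}\rceil$. Since $m_*/J\le q/d+1/J+2LJ/d$, and $\mathcal E$ is nonincreasing and 1-Lipschitz on $[0,\infty)$, we obtain
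$$E_{m_*}\ge\mathcal E(q/d)-L^Cd^{-c}.\qquad∎$$

## C Proof of Theorem 2: Block-Cyclic TD

Let $\Phi$ and $\Phi'$ have rows $s_i^\top$ and $s_i'^\top$, and put $\hat P=(\Phi^\top\Phi)^{-1}\Phi^\top\Phi'$. Then
$$\sum_ig_{x_i}(\theta)=\Phi^\top\Phi\,(r_0+\gamma\hat P\theta-\theta).$$
The LSTD estimate, which is the empirical fixed point, is therefore $(I-\gamma\hat P)^{-1}r_0$.

**Lemma 7.** *Let $d$ be large and $\eta\ge1/d$. For $4d$ i.i.d. samples, or for an orthogonal batch, $\|\gamma\hat P-\bar\gamma U\|\le8\eta$ with probability at least $1-e^{-c\sqrt d}$. If also $16\eta\le1-\gamma$, then on this event the LSTD estimate is within $16\eta\|\theta^*\|/(1-\gamma)$ of $\theta^*$.*

*Proof.* Up to an event of probability $e^{-c\sqrt d}$, we may ignore rejections and draw i.i.d. states from $\nu$. Then $\Phi'=\beta(\Phi+\eta G)U$, where $G$ has independent rows with law $\nu$.

By (F1), $\sigma_{\min}(\Phi)\ge\sigma/2$ and $\|G\|\le7\sigma/2$, except with probability $2e^{-d/8}$. Hence $\|\hat P-\beta U\|\le7\eta$, and (1) gives the first claim. For the second, $\|(I-\gamma\hat P)^{-1}\|\le2/(1-\gamma)$, and the error equals $(I-\gamma\hat P)^{-1}(\gamma\hat P-\bar\gamma U)\theta^*$. ∎

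**Step 1: The ideal recursion**

Let $P_1,\dots,P_J$ now denote the projections onto the spans of the blocks, indexed modulo $J$. Step $m$ replaces $P_m\theta$ by $P_m(r_0+\gamma\hat P\theta)$. We run $\lceil TJ\rceil-1$ steps, which use at most $Td$ computations for large $d$.

The number of steps does not depend on $d$. By Lemma 7 and (1), we may replace $\hat P$ by $U$ and $\bar\gamma$ by $\gamma$ throughout. This changes the mean squared error by $O(\eta)+o(1)$, with constants depending only on $\gamma,T,J$.

The errors $a_m=\theta^*-\theta_m$ of the resulting iteration satisfy
$$a_m=\gamma\sum_{j=1}^JP_{m-j+1}Ua_{m-j}\quad(m\ge0),\qquad a_m=\theta^*\quad(m<0).\tag{13}$$

**Step 2: Norms of the summands**

Each $a=a_m$ is a fixed polynomial in $U,H,P_1,\dots,P_J$ applied to $r_0$. So $\partial_Sa$ is a finite sum of terms $BSv$, where $B$ is such a polynomial and $v$ is bounded.

Apply Lemma 4 at $t=0$, where $\Pi=I$ and $\Gamma=0$, with $F=Ua$ and $P=P_i$. This gives
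$$(d-1)\mathbb E\|P_iUa\|^2=\operatorname{tr}(P_i)\,\mathbb E\|a\|^2+O\Big(1+\sum_B\mathbb E\big(|\operatorname{tr}(P_iUB)|+|\operatorname{tr}(UB)|\big)\Big).$$
Expand $H$ in its uniformly convergent power series. Each trace becomes a combination of traces of words in the projections and in positive powers of $U$.

A Haar orthogonal matrix is asymptotically free from deterministic matrices that have a joint limit distribution (Collins and Śniady, 2006). That is, expected normalized traces of alternating products of centered elements tend to zero. Positive powers of $U$ are asymptotically centered by (F3). Writing each projection as a scalar plus a centered matrix shows that the expected normalized trace of each word tends to zero. By (F2), the convergence also holds in $L^1$. Therefore
$$\mathbb E\|P_iUa\|^2=J^{-1}\mathbb E\|a\|^2+o(1).$$

**Step 3: Passing to the limit**

The summands in (13) are orthogonal. By induction, the limits $\bar E_m=\lim_d\mathbb E\|a_m\|^2$ exist and satisfy
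$$\bar E_m=\frac{\gamma^2}J\sum_{j=1}^J\bar E_{m-j}\quad(m\ge0),\qquad \bar E_m=1\quad(m<0).$$
The Riemann sum comparison of Appendix B gives $\bar E_m\le\mathcal E_\gamma(m/J)+1/(J(1-\gamma^2))$. At the last step, $|m/J-T|\le1/J$. Choose $J$ large and then $\eta_0$ small. ∎

## D Proof of Theorem 3: Markovian Samples

We may again assume $d\ge L^{C_0}$. The i.i.d. claim follows from Lemmas 2 and 7. On the exceptional event, the projected estimate has squared error at most $4R_\theta^2$.

**Step 1: Four computations recover one sample**

Compute $g_{x_t}(0)=r(s_t)s_t$ and $g_{x_{t+1}}(0)=r(s_{t+1})s_{t+1}$. Both rewards are nonzero almost surely, so these vectors span the same space as $s_t$ and $s_{t+1}$. The matrix $A_{x_t}$ vanishes on the orthogonal complement of that space. Evaluating $g_{x_t}$ at the two vectors therefore determines $A_{x_t}$, and $b_{x_t}=g_{x_t}(0)$ is already known.

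**Step 2: Spacing the samples**

Use $4d$ samples separated by gaps of $k=\lceil C\eta^{-2}\log d\rceil$ steps. Except with probability $e^{-c\sqrt d}$, the trajectory can be coupled with the stationary Gaussian chain $s_{t+1}=\beta U^\top(s_t+\eta w_t)$.

Given $U$, two states of that chain at distance $k$ have mutual information $-\frac d2\log(1-\beta^{2k})\le d^{-4}$. By the Markov property, the chain rule and Pinsker's inequality, the selected samples are within $O(1/d)$ of i.i.d. samples in total variation. Step 1 lets us compute their LSTD estimate with $16d$ pseudo-gradients. ∎

## E Complexity of Vanilla TD

For completeness, we give the standard calculation for $\theta_{t+1}=\theta_t+g_{x_t}(\theta_t)$ with $\theta_0=0$ and i.i.d. samples. Fix $U$. Since $\|s\|\le1$, every vector $v$ satisfies
$$\|(I+A_x)v\|^2\le\|v\|^2-(s^\top v)^2+\gamma^2(s'^\top v)^2 .$$
Thus $\mathbb E\|(I+A_x)v\|^2\le(1-(1-\gamma^2)\omega)\|v\|^2$.

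By (2), $g_x(\theta^*)=s\,(\gamma\tilde s-\bar\gamma s)^\top U\theta^*$. This vector has mean zero and second moment at most $\omega(\gamma^2-\bar\gamma^2)\|\theta^*\|^2$.

Unroll the recursion into an initial-error term and a sum of noise terms. The noise terms are uncorrelated, because the earlier noise in any pair is centered and independent of all later samples. Hence
$$\big(\mathbb E[\|\theta_q-\theta^*\|^2\mid U]\big)^{1/2}\le\|\theta^*\|\left(e^{-(1-\gamma^2)\omega q/2}+\sqrt{\frac{\gamma^2-\bar\gamma^2}{1-\gamma^2}}\right).$$
In the setting of Corollary 1, the square root is $O(\epsilon)$, $(1-\gamma^2)\omega=(1+o(1))\lambda$, and $\mathbb E\|\theta^*\|^2=1+o(1)$. So $q=(1+o(1))\lambda^{-1}\log\frac1\epsilon$ computations give an $\epsilon$-accurate output.
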